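# Minimax Prediction in Single Index Latent Factor Models with Weak Loadings and Arbitrary Uninformative Features

Claude

*Autonomous unpublished manuscript*

## Summary

This paper determines, up to logarithmic factors, the minimax prediction risk of the single index latent factor model (SILFM) of Yang, Zhu and Ibrahim (2018), when the loadings are linear and the uninformative features have an arbitrary joint distribution. Suppose that there are $n$ subjects and polynomially many features, that $s$ of the $p$ features have loadings of size $\rho=n^{-\kappa}$ on $d$ factors, and that the link function has smoothness $r$. Under an inverse regression rank condition, the minimax risk is

$$
n^{-2r/(2r+d)}+\frac1{s\rho^2}+\inf_{k\ \mathrm{odd}}\frac{p\{n^k+p(1+n\rho^2)^k\}}{s^2\rho^2(n\rho)^{2k}},
$$

truncated at one. A polynomial-time three-stage procedure attains it. With sufficiently many informative features, the procedure achieves the rate available with observed factors for every $\kappa<1$, whereas sure screening stops at $\kappa=1/2$.

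**Keywords:** Latent factor model; minimax risk; nonparametric regression; prediction; screening; weak signals.

## 1. Introduction

Suppose that an outcome $y$ is to be predicted from $p\gg n$ features. In SILFM, $y$ is a smooth function of a few latent factors plus noise. A large unknown set of features measures these factors, and the other features carry no information. The model is intended for signals that are individually weak but jointly strong.

Yang, Zhu and Ibrahim (2018) fit this model by screening with the Hilbert–Schmidt independence criterion (HSIC), extracting principal components, and applying kernel regression. Their Theorem 5.2 bounds the regularized excess risk by

$$
O_p\big(n^{-2m\beta/\{(2m+d)(2\beta+1)\}}\big)+O_p\Big(\sqrt{\log|\widehat{\mathcal M}|}\;n^{-\kappa}\Big).\tag{1}
$$

Here $m$ is the smoothness of the kernel, and we read $\beta$ as the usual approximation exponent and $\widehat{\mathcal M}$ as the screened set. The second term is the price of dimension reduction. The accompanying screening guarantee, their Theorem 5.1, requires marginal signals of order $n^{-\kappa}$ with $\kappa<1/2$.

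The closest later results concern nonparametric regression on estimated factors. Fan and Gu (2024) obtained minimax rates for neural networks, with an additional error $1/p$, for pervasive factors and weakly dependent idiosyncratic errors. Bing, He and Wang (2025) bounded the risk of kernel ridge regression by its usual rate plus the error of a given factor predictor, and proved optimality for principal components in a standard factor model. Weak factors have been treated by screening before extracting components (Bair et al., 2006; Giglio, Xiu and Zhang, 2023; Hounyo and Li, 2026; Hou, Gao and Tsay, 2026).

These methods recover the factors either by averaging weakly dependent errors or by identifying informative features individually. Neither route is available when marginal signals are below $n^{-1/2}$ and the uninformative features are strongly dependent. Our purpose is to find the optimal risk over a range that includes this case. There are three contributions.

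- We replace screening by a weighting scheme that needs no assumption on the dependence among uninformative features.
- We prove a risk bound for every loading size. For every $\kappa<1$ and sufficiently many informative features, it reduces to the oracle rate $n^{-2r/(2r+d)}$, with no price for dimension reduction.
- We prove a matching lower bound. It identifies a new term in the minimax risk and shows that the required number of features has an exponent that jumps as the signal weakens.

Several ingredients are borrowed. Multiplying observations to create pseudo-observations was used by Valiant (2015) for fast correlation search. Our weight recursion is a form of the least mean squares algorithm (Widrow and Hoff, 1960), and Lemma 1 is its energy inequality (Hassibi, Sayed and Kailath, 1996). Its use here was suggested by the self-balancing walk of Alweiss, Liu and Sawhney (2021). Recovering factors through weights that need not estimate the loadings follows Fan and Liao (2022). The final regression step is analyzed by standard arguments, in the spirit of Fan and Gu (2024).

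Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Supplementary Material.

## 2. SILFM with Arbitrary Uninformative Features

### 2.1 Model Setup

Subjects $1,\dots,n$ form the training sample, and the outcome of subject $0$ is to be predicted. For an unknown set $\mathcal M\subset\{1,\dots,p\}$,

$$
y_i=f(z_i)+\sigma_y\varepsilon_i,\qquad x_{ij}=\rho\,\ell_j^Tz_i+e_{ij}\quad(j\in\mathcal M),\tag{2}
$$

where $z_i,\ell_j\in\mathbb R^d$, $\sigma_y>0$ and $0<\rho\le1$. The vectors $(z_i,\varepsilon_i,(x_{ij})_{j\in\mathcal M})$ are independent and identically distributed (i.i.d.). Given $z_i$, the variables $\varepsilon_i$ and $e_{ij}$ are independent and centered, and $\varepsilon_i\sim N(0,1)$. All features lie in $[-1,1]$.

The array $(x_{ij}:0\le i\le n,\ j\notin\mathcal M)$ is independent of these vectors and is *otherwise arbitrary*. It may have i.i.d. rows with any number of strong factors. It may also contain batch effects, or change distribution between training and prediction.

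The risk of a predictor $\hat y_0$ is

$$
\mathcal R(\hat y_0)=E(y_0-\hat y_0)^2-\sigma_y^2=E\{\hat y_0-f(z_0)\}^2.
$$

The benchmark knows both $f$ and $z_0$, so this risk includes all information lost in dimension reduction.

### 2.2 Estimation Procedure

Fix an odd integer $k$ and a map $h:\mathbb R\to\mathbb R^q$ with $\|h\|\le1$, such as a vector of slice indicators. Put

$$
b=\lfloor n/(2k+2)\rfloor,\qquad N=b^k,\qquad \tau=(1+n\rho^2)^k,
$$
$$
\gamma=N+\theta p\tau\log^{k+1}(np),\qquad \omega=sN\rho^{k+1}\theta^{-1/2},
$$

where $s$ bounds $|\mathcal M|$, and $\theta=1$ except in the variant below. Take disjoint blocks of training subjects: $k$ blocks of size $2b$, followed by two of size $b$.

**Stage (I): weighting.**

- Step (I.1). Divide block $l\le k$ into $b$ pairs $(i,i')$. Let $Y_l\in\mathbb R^{b\times q}$ have rows $\{h(y_i)-h(y_{i'})\}^T/2$. For each $j$, let $X_{lj}\in\{\pm1\}^b$ consist of independently generated signs with means $(x_{ij}-x_{i'j})/2$.
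- Step (I.2). With $c_{lj}=Y_l^TX_{lj}$, form the raw weights
$$
w_j^0=(c_{1j}^Tc_{2j})\cdots(c_{k-2,j}^Tc_{k-1,j})\,c_{kj}.
$$
- Step (I.3). For $j=1,\dots,p$ in turn, set
$$
w_j=w_j^0-\frac1\gamma\sum_{j'<j}\Big(\prod_{l=1}^kX_{lj}^TX_{lj'}\Big)w_{j'}.\tag{3}
$$

**Stage (II): aggregating.** Let $V_i=\omega^{-1}\sum_jw_jx_{ij}$. Let $\hat U$ contain the $d$ leading eigenvectors of $\sum_iV_iV_i^T$, the sum being over block $k+1$. Let $\hat z_i$ be the projection of $\hat U^TV_i$ onto $[-2,2]^d$.

**Stage (III): nonlinear fitting.** Put $J=\lceil n^{1/(2r+d)}\rceil$. Let $\mathcal G$ consist of the $2\pi$-periodic trigonometric polynomials of degree at most $2J$ in each of $d$ variables whose supremum norm and Lipschitz constant are at most a sufficiently large constant $B_0$. Let $\hat g$ minimize $\sum_i\{y_i-g(\hat z_i)\}^2$ over $\mathcal G$, the sum being over block $k+2$. Predict $\hat y_0=\hat g(\hat z_0)$.

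In the *marginal variant* of the procedure, $Y_k$ is replaced by the identity matrix $I_b$, and $\theta=b$.

Stage (I) takes $O(np^2)$ operations, and Stage (III) is a convex problem. Each product $c_{lj}^Tc_{l+1,j}$ is, up to scale, an unbiased estimate of HSIC with a linear kernel for the feature. The raw weights are thus marginal covariances multiplied by a power of HSIC.

The role of (3) can be seen from orders of magnitude. When $n\rho^2\le1$, the informative features contribute about $sN\rho^{k+1}$ to the weighted sum. With raw weights, $p$ copies of one uninformative feature would contribute about $p\sqrt N$. After correction, any uninformative array contributes only about $\sqrt{p(p+N)}$.

## 3. Asymptotic Analysis

We write $\|\cdot\|$ for Euclidean and operator norms, $\sigma_d(\cdot)$ for the $d$th largest singular value, and $\Gamma=\mathrm{Cov}\{h(y_i),z_i\}\in\mathbb R^{q\times d}$. The quantities $d,q,\sigma_y,L,c_0$ and $r\ge1$ are fixed. Positive constants $c,C$ may depend on them and on $k$.

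**Condition 1.** $\|z_i\|\le1$, $\mathrm{Cov}(z_i)\succeq c_0I$, and the Hölder norm of $f$ of order $r$ on $\mathbb R^d$ is at most $L$.

**Condition 2.** $|\mathcal M|\le s$, $\|\ell_j\|\le1$, and $\sum_{j\in\mathcal M}\ell_j\ell_j^T\succeq c_0sI$.

**Condition 3.** $\sigma_d(\Gamma)\ge c_0$.

**Condition 3′.** $\|\Gamma\ell_j\|\ge c_0$ for every $j\in\mathcal M$.

Condition 3 is the rank condition of inverse regression (Li, 1991). Condition 3′ is an alternative of the kind used for sure screening, since $\mathrm{Cov}\{h(y_i),x_{ij}\}=\rho\Gamma\ell_j$. When $d=1$, it implies Condition 3. Define

$$
\Delta_k=\frac{p\{n^k+p(1+n\rho^2)^k\}}{s^2\rho^2(n\rho)^{2k}},\qquad \Delta_*=\inf_{k\ \mathrm{odd}}\Delta_k.
$$

We begin with the risk bound.

**Theorem 3.1.** *Fix an odd $k$. Under Conditions 1–3, for all $n\ge C$, $1\le s\le p$ and $0<\rho\le1$,*

$$
\mathcal R(\hat y_0)\le C\Big\{n^{-2r/(2r+d)}+\frac1{s\rho^2}+\Delta_k\log^{k+1}(np)\Big\}.\tag{4}
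$$

*Under Conditions 1, 2 and 3′, the marginal variant satisfies (4) with its last two terms multiplied by $n^2$.*

For a Sobolev kernel of order $m\ge r$ one has $\beta=r/m$, so the first term of (4) is of smaller order than the first term of (1). The main gain is in the other terms, which involve neither the covariance of the uninformative features nor a detection threshold.

Two extensions follow directly. First, sub-Gaussian errors $e_{ij}$ are allowed at a logarithmic cost. Divide the features by $C\sqrt{\log(np)}$, clip them to $[-1,1]$, and round them randomly to signs. Clipping changes each informative conditional mean by at most $(np)^{-2}$. Outside an event of probability $O(1/n)$, the data can therefore be coupled to (2) with $\rho$ divided by the same factor.

Second, suppose that Conditions 3 and 3′ both hold and $\log(np)=o(n\rho^2)$, the ultrahigh-dimensional screening regime. On a separate block, retain feature $j$ when $\|c_{1j}\|\ge c_0b\rho/4$. By Hoeffding's inequality, this recovers $\mathcal M$ with probability $1-O(1/n)$. The term $p\gamma$ in (10) below is then absent, and $k=1$ gives (4) without its last term.

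We next turn to optimality. The following condition ensures that the model class is not degenerate.

**Condition 4.** $c_0\le1/(4d)$, and there is a smooth $f_0$ with Hölder norm at most $L/2$ such that $\sigma_d(\Gamma)\ge2c_0$ when $f=f_0$ and $z_i$ is uniform on $\mathcal Q=[-d^{-1/2},d^{-1/2}]^d$.

For an example with small $c_0$, let $f_0$ be a sum of $d$ small radial bumps in $\mathcal Q$ with disjoint supports, distinct heights and linearly independent centers, and let $h(y)=E(z\mid y)$. If $a^T\Gamma a=0$, Gaussian deconvolution gives $E\{a^Tz\mid f_0(z)\}=0$. Descending through the level sets shows that $a$ is orthogonal to every center, so $a=0$.

Let $\mathcal R^*$ be the minimax risk over the models of Section 2.1 satisfying Conditions 1–3. Let $\mathcal R^*_{\rm iid}$ be the minimax risk over the subclass with i.i.d. subjects. In the next two statements,

$$
\rho=n^{-\kappa},\qquad n^{a_1}\le s\le p\le n^{a_2},\tag{5}
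$$

where $\kappa\ge0$ and $0<a_1\le a_2$ are fixed and may enter the constants.

**Theorem 3.2.** *Under Condition 4 and (5), for all large $n$,*

$$
\mathcal R^*\ge c\min\Big\{1,\ n^{-2r/(2r+d)}+\frac1{s\rho^2}+\frac{\Delta_*}{\log n}\Big\}.\tag{6}
$$

*The same bound without the term $\Delta_*/\log n$ holds for $\mathcal R^*_{\rm iid}$. Moreover, $\mathcal R^*_{\rm iid}\ge c$ if $\kappa\ge3/2$.*

**Corollary 3.3.** *Under Condition 4 and (5), $\mathcal R^*$ has order*

$$
\min\{1,\ n^{-2r/(2r+d)}+(s\rho^2)^{-1}+\Delta_*\},
$$

*up to powers of $\log n$ multiplying $\Delta_*$. In particular:*

*(a) For every $\kappa<1$ and $a_0\ge0$ there is $a<\infty$ such that, if $s\ge n^a$ and $p\le n^{a_0}s$, then $\mathcal R^*\asymp\mathcal R^*_{\rm iid}\asymp n^{-2r/(2r+d)}$. The marginal variant attains this rate under Conditions 1, 2 and 3′.*

*(b) If $\kappa\ge1$, then $\mathcal R^*\asymp1$.*

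Part (a) is beyond the reach of sure screening when $\kappa>1/2$. Even with known factors, an informative column of signs has Kullback–Leibler divergence $O(n\rho^2)\to0$ from a column of fair signs. Every marginal rule retains the two with asymptotically equal probability.

To see the form of the new term, let $p\asymp s\asymp n^a$ and $1/2<\kappa<1$. Then

$$
\Delta_k\asymp n^{2\kappa-2k(1-\kappa)}+n^{2\kappa+k(2\kappa-1)-a}.
$$

Let $k(\kappa)$ be the least odd integer exceeding $\kappa/(1-\kappa)$. The minimax risk decays polynomially if and only if

$$
a>2\kappa+(2\kappa-1)k(\kappa).
$$

This boundary jumps at $\kappa=3/4,5/6,7/8,\dots$, and its first jump is from $3$ to $4$. For $\kappa=0.6$, the choice $k=3$ attains the oracle rate for every $r$ and $d$ once $a\ge2.8$.

## 4. Discussion

Optimal prediction in SILFM does not require the informative features to be identified. The cost of not knowing them, among arbitrary uninformative features, is $\Delta_*$.

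The results concern a modified estimator whose tuning uses $s,\rho,d$ and $r$. They assume linear loadings and conditionally independent errors on $\mathcal M$, and we do not claim that these assumptions follow from those of Yang, Zhu and Ibrahim (2018). The logarithmic factors, and the factor $n^2$ under Condition 3′, have not been shown to be necessary. Finally, the lower bound involving $\Delta_*$ uses uninformative features that are not identically distributed across subjects. For i.i.d. subjects the upper bounds remain valid, but the critical value of $\kappa$ is only located in $[1,3/2]$.

## Supplementary Material

### S.1 Preliminaries

In Sections S.1–S.3 we condition on the uninformative array and on the signs generated from it. All bounds are uniform in their values.

Set $\phi_j=X_{1j}\otimes\cdots\otimes X_{kj}\in\{\pm1\}^N$, which is now nonrandom for $j\notin\mathcal M$. Set

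$$
T=(Y_1\otimes\cdots\otimes Y_k)\{\mathrm{vec}(I_q)^{\otimes(k-1)/2}\otimes I\}.
$$

Then $w_j^0=T^T\phi_j$. Since $\|Y_l\|_F^2\le b$, we have

$$
\|T\|_F=\|Y_1Y_2^T\|_F\cdots\|Y_{k-2}Y_{k-1}^T\|_F\|Y_k\|_F\le\sqrt N.
$$

The matrices $P_j=I-\phi_j\phi_j^T/\gamma$ are symmetric contractions. With $T_0=T$ and $T_j=P_jT_{j-1}$, recursion (3) reads

$$
w_j=T_{j-1}^T\phi_j=T^TP_1\cdots P_{j-1}\phi_j.\tag{7}
$$

Let $Z_l\in\mathbb R^{b\times d}$ have rows $(z_i-z_{i'})^T/2$ for the pairs in block $l$. The pairs $(Z_l,Y_l)$ are independent across $l$. Each of these matrices has i.i.d. centered rows of norm at most one, apart from $Y_k=I_b$ in the variant.

Let $\mathcal Z$ be generated by the $(z_i,y_i)$ in the first $k$ blocks, and let a bar denote expectation given $\mathcal Z$. Given $\mathcal Z$, all entries of the $X_{lj}$, $j\in\mathcal M$, are independent, and $\bar X_{lj}=m_{lj}:=\rho Z_l\ell_j$. Hence, for $j\in\mathcal M$,

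$$
E(\phi_j\phi_j^T\mid\mathcal Z)=\bigotimes_{l=1}^k(I+D_{lj})\preceq\tau I,\qquad D_{lj}=m_{lj}m_{lj}^T-\mathrm{diag}(m_{lj}m_{lj}^T).\tag{8}
$$

Since $T_{j-1}$ and $\phi_j$ are conditionally independent,

$$
E\|w_j\|^2\le\tau N\qquad(j\in\mathcal M).\tag{9}
$$

Using $b\asymp n$, $s\le p$ and $\tau\le2^k\{1+(n\rho^2)^k\}$, we also have

$$
\mathcal E:=\frac{p\gamma+s\tau N}{\omega^2}\le C\theta^2\Big\{\frac1{s\rho^2}+\Delta_k\log^{k+1}(np)\Big\}.\tag{10}
$$

**Lemma 1.** *If $\|\phi\|^2\le\gamma$, then $\|u+\gamma^{-1}(t-\phi^Tu)\phi\|^2\le\|u\|^2+t^2/\gamma$ for every vector $u$ and real $t$.*

*Proof.* With $a=\phi^Tu$, the increase in squared norm is at most $\{2a(t-a)+(t-a)^2\}/\gamma=(t^2-a^2)/\gamma$. ∎

**Lemma 2.** *For $j\in\mathcal M$ and every fixed matrix $B$ with $N$ rows, $E(\|B^T\phi_j\|^4\mid\mathcal Z)\le C\tau^2\|B\|_F^4$.*

*Proof.* All $L^2$ and $L^4$ norms here are conditional on $\mathcal Z$. Separating the mean from a sum of independent bounded centered variables gives

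$$
\|a^TX_{lj}\|_{L^4}^2\le C(1+n\rho^2)\|a\|^2.
$$

A linear form in $X_{1j}\otimes\cdots\otimes X_{lj}$ equals $\sum_i(X_{lj})_iA_i$, where each $A_i$ is a linear form in the product of the first $l-1$ factors. Its squared $L^4$ norm is at most

$$
C(1+n\rho^2)\Big\|\sum_iA_i^2\Big\|_{L^2}\le C(1+n\rho^2)\sum_i\|A_i\|_{L^4}^2.
$$

Induction gives $\|a^T\phi_j\|_{L^4}^2\le C\tau\|a\|^2$. Sum over the columns of $B$ by the triangle inequality in $L^2$. ∎

Say that an $N\times N$ matrix $F$ has *type $l$* if it is a function of $(Z_l,Y_l)$, $\|F\|\le1$, and $E(F^TF)\preceq(4/b)I$.

**Lemma 3.** *Suppose that each of $F_1,\dots,F_t$ is either a nonrandom contraction or is assigned one type, and that all types $1,\dots,k$ occur. Then $E\|F_1\cdots F_ta\|^2\le(4/b)^k\|a\|^2$ for nonrandom $a$.*

*Proof.* Apply the matrices from right to left. At the first occurrence of type $l$, the current vector is independent of $(Z_l,Y_l)$, so its mean squared norm is multiplied by at most $4/b$. No other step increases the norm. ∎

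Two families have type $l$ when they act on the $l$th tensor factor. The first is $(Y_lY_l^T/b)^{1/2}$, since $\|Y_l\|^2\le b$ and $E(Y_lY_l^T)\preceq I$. The second is $D_{lj}/(1+n\rho^2)$, since $\|D_{lj}\|\le b\rho^2$ and

$$
ED_{lj}^2\preceq2E(\|m_{lj}\|^2m_{lj}m_{lj}^T)+2\rho^4I\preceq4b\rho^4I.
$$

### S.2 Properties of the Weights

The first proposition bounds the contribution of the uninformative features.

**Proposition 1.** *If $v\in[-1,1]^p$ is nonrandom and vanishes on $\mathcal M$, then $E\|\sum_jv_jw_j\|^2\le C(p\gamma+s\tau N)$.*

*Proof.* Define $u_{p+1}=0$ and $u_j=P_ju_{j+1}+v_j\phi_j$. By (7), $\sum_jv_jw_j=T^Tu_1$. Lemma 1 with $t=\gamma v_j$ gives $\|u_j\|^2\le p\gamma$ for all $j$. Given $\mathcal Z$, $P_j$ is independent of $u_{j+1}$, and $v_j\phi_j$ is nonrandom. Therefore

$$
\bar u_j=\bar P_j\bar u_{j+1}+v_j\phi_j.\tag{11}
$$

*The fluctuation.* Subtracting (11) from the recursion for $u_j$ and iterating gives

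$$
T^T(u_1-\bar u_1)=\sum_{j\in\mathcal M}B_j^T(P_j-\bar P_j)u_{j+1},\qquad B_j=\bar P_{j-1}\cdots\bar P_1T.
$$

The $j$th summand has mean zero given $\mathcal Z,\phi_{j+1},\dots,\phi_p$, so the summands are orthogonal. Each $B_j$ is $\mathcal Z$-measurable with $\|B_j\|_F^2\le N$. Bounding conditional variances by second moments, and using Cauchy–Schwarz and Lemma 2, we obtain

$$
E\|T^T(u_1-\bar u_1)\|^2\le\gamma^{-2}\sum_{j\in\mathcal M}E\{\|B_j^T\phi_j\|^2(\phi_j^Tu_{j+1})^2\}\le\frac{Cs\tau^2Np}{\gamma}\le Cs\tau N.
$$

*The conditional mean.* Put $P_j^\circ=P_j$ for $j\notin\mathcal M$ and $P_j^\circ=(1-\gamma^{-1})I$ for $j\in\mathcal M$. These are nonrandom contractions. Let $u_j^\circ$ solve (11) with $P_j^\circ$ in place of $\bar P_j$. It is nonrandom, and Lemma 1 again gives $\|u_j^\circ\|^2\le p\gamma$. By (8),

$$
\bar P_j=P_j^\circ-\gamma^{-1}\sum_{\emptyset\ne U\subset\{1,\dots,k\}}D_{U,j}\qquad(j\in\mathcal M),
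$$

where $D_{U,j}$ acts as $D_{lj}$ on each tensor factor $l\in U$ and as the identity on the others.

Substitute this into (11), and group terms by the indices at which a matrix $D_{U,j}$ is chosen. Then $\bar u_1$ is the sum of the vectors

$$
(-\gamma)^{-\nu}Q_0D_{U_1,j_1}Q_1\cdots Q_{\nu-1}D_{U_\nu,j_\nu}u^\circ_{j_\nu+1}\tag{12}
$$

over $\nu\ge0$, indices $j_1<\dots<j_\nu$ in $\mathcal M$, and nonempty $U_1,\dots,U_\nu$. Each $Q_i$ is a product of matrices $P_j^\circ$, and the term with $\nu=0$ is $u_1^\circ$.

For every vector $a$,

$$
\|T^Ta\|\le C\sqrt N\,\Big\|\Big\{\bigotimes_{l}(Y_lY_l^T/b)^{1/2}\Big\}a\Big\|.
$$

The tensor product supplies one matrix of each type. Lemma 3 therefore shows that $T^T$ times the vector (12) has $L^2$ norm at most

$$
C\sqrt N(4/b)^{k/2}(\tau/\gamma)^\nu\sqrt{p\gamma}\le C(\tau/\gamma)^\nu\sqrt{p\gamma},
$$

with $C$ independent of $\nu$. There are at most $\binom s\nu2^{k\nu}$ terms of order $\nu$. Since $\gamma\ge s\tau$,

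$$
(E\|T^T\bar u_1\|^2)^{1/2}\le C(1+2^k\tau/\gamma)^s\sqrt{p\gamma}\le C\sqrt{p\gamma}.\qquad∎
$$

The second proposition shows that the correction preserves the signal.

**Proposition 2.** *Let $H=\omega^{-1}\rho\sum_{j\in\mathcal M}w_j\ell_j^T$. In either case of Theorem 3.1, $c\le\sigma_d(H)\le\|H\|\le2$ with probability at least $1-C(n^{-1}+\mathcal E)$.*

*Proof.* Write

$$
w_j=T^T\bar\phi_j-(T-T_{j-1})^T\bar\phi_j+T_{j-1}^T(\phi_j-\bar\phi_j),
$$

and correspondingly $H=H_1-H_2+H_3$.

*The main term.* Put $\Gamma_l=Y_l^TZ_l/b$. Then $H_1=\sqrt\theta\,\Gamma_k\hat G$, where

$$
\hat G=\frac1s\sum_{j\in\mathcal M}\ell_j\ell_j^T\prod_{l<k,\ l\ \mathrm{odd}}(\Gamma_l\ell_j)^T(\Gamma_{l+1}\ell_j).
$$

Both $\sqrt\theta\,\Gamma_k$ and $\hat G$ have norm at most one. For $l<k$, $E\|\Gamma_l-\Gamma/2\|_F^2\le1/b$. Hence $E\|\hat G-G\|^2\le C/n$, where

$$
G=s^{-1}\sum_{j\in\mathcal M}\|\Gamma\ell_j/2\|^{k-1}\ell_j\ell_j^T.
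$$

Under Condition 3′, $G\succeq cI$ by Condition 2. Under Condition 3, Jensen's inequality gives, for every unit vector $a$,

$$
a^TGa\ge cs^{-1}\sum_j|a^T\ell_j|^{k+1}\ge c\Big\{s^{-1}\sum_j(a^T\ell_j)^2\Big\}^{(k+1)/2}\ge c.
$$

For the main procedure, $\Gamma_k$ estimates $\Gamma/2$ with mean squared error $O(1/n)$. For the variant, $\theta\Gamma_k^T\Gamma_k=Z_k^TZ_k/b$ estimates $\mathrm{Cov}(z)/2$ with the same order of error. In both cases, Chebyshev's inequality yields $\sigma_d(H_1)\ge c$ with probability at least $1-C/n$.

*The shrinkage term.* We have

$$
T-T_j=(T-T_{j-1})+\gamma^{-1}\phi_j\{\phi_j^TT-\phi_j^T(T-T_{j-1})\}.
$$

Applying Lemma 1 to each column gives $\max_j\|T-T_j\|_F^2\le\gamma^{-1}\sum_j\|w_j^0\|^2$.

Each $c_{lj}\in\mathbb R^q$ is a sum of $b$ independent vectors of norm at most one, and $\|Ec_{lj}\|\le b\rho$. In the variant, $\|c_{kj}\|^2=b$. Hoeffding's inequality and a union bound show that, with probability at least $1-1/n$,

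$$
\|c_{lj}\|^2\le Cb(1+n\rho^2)\log(np)\quad\text{for all }l,j.
$$

On this event, $\sum_j\|w_j^0\|^2\le CpN\tau\log^k(np)$. Since $\|\bar\phi_j\|\le\sqrt N\rho^k$ for $j\in\mathcal M$,

$$
\|H_2\|\le\sqrt{\theta/N}\,\max_j\|T-T_j\|_F\le C/\sqrt{\log(np)}.
$$

*The martingale term.* Given $\mathcal Z$, the summands of $H_3$ are martingale differences. By (8), $E\|H_3\|_F^2\le s\tau N/\omega^2\le\mathcal E$. Markov's and Weyl's inequalities complete the proof. ∎

### S.3 Proof of Theorem 3.1

*Stage (II).* For a subject outside the first $k$ blocks, including subject $0$,

$$
V_i=Hz_i+\xi_i,\qquad \xi_i=\omega^{-1}\Big(\sum_{j\in\mathcal M}w_je_{ij}+\sum_{j\notin\mathcal M}w_jx_{ij}\Big).
$$

Given $z_i$ and the weights, the $e_{ij}$ are independent and centered, with variances at most one. Thus (9) and Proposition 1 give $E\|\xi_i\|^2\le C\mathcal E$.

Let $\mathbf V,\mathbf Z,\Xi$ have columns $V_i/\sqrt b$, $z_i/\sqrt b$, $\xi_i/\sqrt b$ for $i$ in block $k+1$. Then $\mathbf V=H\mathbf Z+\Xi$ and $\|\mathbf Z\|\le1$. By Proposition 2, Condition 1 and Markov's inequality, there are a constant $c_1>0$ and an event $\Omega$, determined by the first $k+1$ blocks, such that $P(\Omega^c)\le C(n^{-1}+\mathcal E)$ and, on $\Omega$,

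$$
\|H\|\le2,\qquad\sigma_d(H\mathbf Z)\ge3c_1,\qquad\|\Xi\|\le c_1.
$$

Put $A=\hat U^TH$. On $\Omega$, $\|A\|\le2$ and

$$
\sigma_d(A)\ge\sigma_d(A\mathbf Z)\ge\sigma_d(\hat U^T\mathbf V)-c_1=\sigma_d(\mathbf V)-c_1\ge c_1.
$$

Since $Az_i\in[-2,2]^d$, we also have $\|\hat z_i-Az_i\|\le\|\xi_i\|$.

*Stage (III).* Condition on the first $k+1$ blocks and suppose that $\Omega$ holds. Write $E'$ for the conditional expectation. Sums over $i$ below run over block $k+2$.

Multiply $f(A^{-1}\cdot)$ by a fixed smooth cutoff that equals one on $[-2,2]^d$ and is supported in $(-\pi,\pi)^d$. Let $g^\circ$ be the de la Vallée Poussin mean of order $J$ of its periodic extension. This operation is convolution with a kernel of $L^1$ norm at most $3^d$, and it reproduces trigonometric polynomials of degree $J$. Hence $g^\circ\in\mathcal G$ for large $B_0$, and Jackson's theorem gives

$$
\sup_{\|z\|\le1}|g^\circ(Az)-f(z)|\le CJ^{-r}.\tag{13}
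$$

The fitted values are the projection of the responses onto a closed convex subset of a linear space of dimension at most $K=(4J+1)^d$. This projection is nonexpansive and depends only on the component of the responses in that space. The errors $\varepsilon_i$ are independent of the $(z_i,\hat z_i)$. Comparing with the projection of the noiseless responses therefore gives

$$
E'\sum_i\{\hat g(\hat z_i)-f(z_i)\}^2\le2\sigma_y^2K+2E'\sum_i\{g^\circ(\hat z_i)-f(z_i)\}^2.
$$

By the Lipschitz constraint and (13),

$$
E'\frac1b\sum_i(\hat g-g^\circ)^2(Az_i)\le C\Big(\frac Kn+J^{-2r}+\frac1b\sum_iE'\|\xi_i\|^2\Big).\tag{14}
$$

We now use Theorem 14.1 of Wainwright (2019). For a star-shaped class bounded by $B$ whose localized Rademacher complexity at radius $\delta$ is at most $\delta^2/B$, it gives the following for every $t\ge\delta$. With probability at least $1-Ce^{-cbt^2/B^2}$, every member $g$ satisfies $\|g\|_{L^2}^2\le2\|g\|_b^2+t^2$, where $\|\cdot\|_b$ is the empirical norm of $b$ i.i.d. points.

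The class $\{(g-g^\circ)(A\,\cdot):g\in\mathcal G\}$ is star-shaped, is bounded by $2B_0$, and lies in a space of dimension at most $K$. Its localized complexity is thus at most $\delta\sqrt{K/b}$. Since $z_0$ is independent of $\hat g$, integrating the tail bound shows that $E'(\hat g-g^\circ)^2(Az_0)$ is at most twice the left side of (14) plus $CK/n$. Finally,

$$
|\hat y_0-f(z_0)|\le B_0\|\xi_0\|+|(\hat g-g^\circ)(Az_0)|+CJ^{-r}.
$$

The loss is bounded on $\Omega^c$, so

$$
\mathcal R(\hat y_0)\le C(K/n+J^{-2r}+\mathcal E).
$$

The choice of $J$ and (10) prove both assertions. ∎

### S.4 Proof of Theorem 3.2

Let $z_i$ be uniform on $\mathcal Q$, and let the informative features take values $\pm1$. We may restrict attention to predictors bounded by $L$.

*Step 1: a reduction.* The function $f_0$ is not constant on $\mathcal Q$. Hence there are a ball $\mathcal O$, a unit vector $a$ and $\delta_0>0$ such that, for $z\in\mathcal O$ and $0\le\delta\le\delta_0$, the point $z'=z+\delta a$ lies in a fixed compact subset of the interior of $\mathcal Q$ and $f_0(z')-f_0(z)\ge c\delta$.

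Take $f=f_0$ and any prior on the remaining parameters. Reveal $(z_i,y_i)_{i\ge1}$, and let $P_z$ be the law of all features given these variables and $z_0=z$. Suppose that

$$
\mathrm{KL}(P_z\|P_{z'})\le1\quad\text{for all }z\in\mathcal O\text{ and all revealed values}.\tag{15}
$$

Pinsker's inequality and Le Cam's two-point bound show that the conditional risks at $z$ and $z'$ sum to at least $c\delta^2$. Integration over $\mathcal O$ gives a Bayes risk of at least $c\delta^2$.

*Step 2: the first two terms.* Let $\mathcal M=\{1,\dots,s\}$, let the $\ell_j$ cycle through the coordinate vectors, and set all other features to zero. The subjects are then i.i.d. Here $\mathrm{KL}(P_z\|P_{z'})\le Cs\rho^2\delta^2$, so Step 1 gives the lower bound $c\min\{1,(s\rho^2)^{-1}\}$.

Revealing all factors, including $z_0$, leaves ordinary regression with uniform design and Gaussian errors. Its minimax squared $L^2$ risk is at least $cn^{-2r/(2r+d)}$ (Stone, 1982). The standard proof applies to perturbations of $f_0$ with Hölder norm at most $L/2$ and supremum norm tending to zero. These change $\Gamma$ by $o(1)$, because $h$ is bounded and the errors are Gaussian. Condition 3 is therefore preserved.

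If $\kappa<1/2$, then $\Delta_*=0$ for large $n$ and the proof is complete. Assume from now on that $n\rho^2\le1$. Let $k_1$ be the least odd positive integer with $n^{k_1}\ge p$, so that $k_1\le a_2+2$.

*Step 3: a prior that masks the signal.* Let $\mathcal D$ be a finite set containing $\{0,\dots,n\}$. For $x\in\{\pm1\}^{\mathcal D}$, put $x_U=\prod_{i\in U}x_i$. Write $\langle\cdot\rangle$ for the uniform average over $x$. All densities below are relative to the uniform law.

Choose numbers $t_U\ge0$, indexed by nonempty $U\subset\mathcal D$, such that

$$
\sum_Ut_U^2\le v_n:=\{128(a_2+1)\log n\}^{-1}.
$$

Let the $\zeta_U$ be independent standard normal variables, let $\psi$ denote clipping to $[-1/4,1/4]$, and set

$$
g_\zeta(x)=\sum_Ut_U\zeta_Ux_U,\qquad \mu_\zeta=1+\psi(g_\zeta)-\langle\psi(g_\zeta)\rangle=:1+g_\zeta+R_\zeta.
$$

Then $\mu_\zeta$ is a density, $\mu_\zeta\ge1/2$, and $\langle R_\zeta^2\rangle\le\langle(|g_\zeta|-1/4)_+^2\rangle$.

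For a fixed $\eta$ with $\|\eta\|\le1$, we have $|g_{\zeta+\eta}-g_\zeta|\le\sqrt{v_n}\le1/8$. A standard normal variable $W$ satisfies $E(|W|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Consequently,

$$
E\langle R_{\zeta+\eta}^2\rangle\le v_ne^{-1/(128v_n)}\le\frac1{np}.\tag{16}
$$

Marginalizing to coordinates $0,\dots,n$ deletes the monomials that involve other coordinates. It preserves the lower bound $1/2$ and, by Jensen's inequality, the bound (16). We keep the notation $\mu_\zeta,R_\zeta$ for these marginals.

Given $\zeta$, generate the columns independently. With probability $\alpha=s/(2p)$, place $j$ in $\mathcal M$ and draw $\ell_j$ uniformly from the $2d$ signed coordinate vectors. Otherwise draw $(x_{0j},\dots,x_{nj})$ from $\mu_\zeta$. This prior is independent of the factors.

By Chernoff's bound, Condition 2 fails with probability at most $Ce^{-cs}$. This is negligible compared with the values of $\delta^2$ used below, which are bounded below by a fixed power of $1/n$.

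*Step 4: the divergence.* Given $\zeta$, the revealed variables and $z_0=z$, the columns are i.i.d. with density

$$
\pi_{z,\zeta}=\alpha\nu_z+(1-\alpha)\mu_\zeta\ge\tfrac14,\qquad \nu_z(x)=E_\ell\prod_{i=0}^n(1+\rho x_i\ell^Tz_i).
$$

Since $\ell$ is symmetric,

$$
\nu_z-\nu_{z'}=\sum_{U\subset\{1,\dots,n\},\ |U|\ \mathrm{odd}}\beta_Ux_0x_U,\qquad|\beta_U|\le\delta\rho^{|U|+1}.
$$

For the sets in this sum with $|U|<k_1$, define

$$
\eta_{U\cup\{0\}}=\frac{\alpha\beta_U}{(1-\alpha)t_{U\cup\{0\}}},
$$

and set the other coordinates of $\eta$ to zero. The denominators will be positive in both applications. This shift cancels the terms of low degree:

$$
\pi_{z,\zeta}-\pi_{z',\zeta+\eta}=\alpha\sum_{|U|\ge k_1}\beta_Ux_0x_U+(1-\alpha)(R_\zeta-R_{\zeta+\eta}).
$$

Compare the joint law of $\zeta+\eta$ and the features under $z$ with the joint law of $\zeta$ and the features under $z'$. Data processing, the chain rule and $\mathrm{KL}\le\chi^2$ give

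$$
\mathrm{KL}(P_z\|P_{z'})\le\tfrac12\|\eta\|^2+4p\,E\langle(\pi_{z,\zeta}-\pi_{z',\zeta+\eta})^2\rangle.
$$

The monomials are orthonormal, and $\sum_{l\ge k_1}\binom nl\rho^{2l}\le3(n\rho^2)^{k_1}$. If $\|\eta\|\le1$, then (16) yields

$$
\mathrm{KL}(P_z\|P_{z'})\le\tfrac12\|\eta\|^2+C\delta^2\frac{s^2\rho^2(n\rho^2)^{k_1}}p+\frac{24}n.\tag{17}
$$

*Step 5: arbitrary arrays.* Take $\mathcal D=\{0,\dots,n\}$. Set $t^2_{U\cup\{0\}}=v_n/(3n^{|U|})$ for $U\subset\{1,\dots,n\}$ of odd size less than $k_1$, and set the other scales to zero. Their squares sum to at most $v_n$, and

$$
\|\eta\|^2\le C\delta^2\log n\sum_{l<k_1,\ l\ \mathrm{odd}}\frac{s^2\rho^2(n\rho)^{2l}}{p^2}.
$$

For odd $l<k_1$ we have $n^l<p\le n^{k_1}$. Hence

$$
\Delta_l\le\frac{Cp^2}{s^2\rho^2(n\rho)^{2l}},\qquad \Delta_{k_1}\le\frac{Cp}{s^2\rho^2(n\rho^2)^{k_1}}.\tag{18}
$$

The first two terms of (17) are therefore at most $C\delta^2\log n/\Delta_*$. Taking $\delta^2=c\min(1,\Delta_*/\log n)$ with small $c$ gives $\|\eta\|\le1$ and (15). Together with Step 2, this proves (6).

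*Step 6: i.i.d. subjects.* Let $\kappa\ge3/2$ and $|\mathcal D|=(n+1)^2$. Set $t_U^2=v_n/(3|\mathcal D|^{|U|})$ for $1\le|U|\le k_1$, and zero otherwise. Draw each uninformative column on all of $\mathcal D$, which produces a table with $|\mathcal D|$ rows. Each subject receives an independently and uniformly selected row. For every fixed table, the subjects are i.i.d.

Reveal the $n+1$ row labels. They are distinct with probability at least $1/2$, and by symmetry they may then be taken to be $0,\dots,n$. Step 4 applies with $\delta=\delta_0$, and

$$
\|\eta\|^2\le C\log n\sum_{l<k_1}n^l\rho^{2l+2}n^{2l+2}\le\frac{C\log n}n.
$$

The second term of (17) is at most $Cpn^{-2k_1}=o(1)$. Thus (15) holds whenever the labels are distinct, and $\mathcal R^*_{\rm iid}\ge c$. ∎

### S.5 Proof of Corollary 3.3

Rewrite

$$
\Delta_k=\frac{(p/s)^2}{\rho^2}\Big\{\frac1{(n\rho)^2}+\frac1n\Big\}^k+\frac{p/s}{s\rho^2(n\rho^2)^k}.\tag{19}
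$$

If $\kappa<1/2$, a fixed large $k$ gives $\Delta_k\le n^{-2}$. If $\kappa\ge1/2$, then (18) and (19) give $\Delta_k\ge c\Delta_{k_1}$ for $k\ge k_1$. Some odd $k\le a_2+2$ therefore satisfies $\Delta_k\le C\Delta_*$. Theorems 3.1 and 3.2, together with the zero predictor, give the stated rate.

For (a), first choose $k$ so that the first term of (19) is $O(n^{-4})$, which is possible because $\kappa<1$. Then choose $a$ so that the second term and $(s\rho^2)^{-1}$ are also $O(n^{-4})$. Both parts of Theorem 3.1 now give the oracle rate, and Theorem 3.2 matches it.

For (b), (19) gives $\Delta_*\ge\rho^{-2}\ge n^2$, and (6) applies. ∎
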